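\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\Imag}{Im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A sharp finite-scale criterion \\ for the identification of Hurst exponents \\ in a stationary framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A delampertized fractional Brownian motion is a stationary process with a Hurst exponent $H$ and a time contraction $\theta$. Garcin showed that a trial Lamperti transform of this process has stationary increments only when the trial parameters are the true ones. We prove that it is enough to compare five increments, one of which starts at the origin, and that four are not enough. The reason is a sharp crossing theorem: two distinct correlation functions of the model agree at no more than three positive lags. Any four lags therefore identify $(H,\theta)$ on the whole parameter space, and we show that no set of three lags does. As a consequence, an absolute-moment estimator with five scales is strongly consistent and asymptotically normal for every $H$, every $\theta$ and every sampling step, and it provides a specification test.
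\end{abstract}

\section{Introduction}

Let $H\in(0,1)$ and $\sigma>0$. Following Mandelbrot and van Ness~\cite{MvN}, we call fractional Brownian motion (fBm) a centred Gaussian process $X$ such that $X_0=0$ and $\E[(X_t-X_r)^2]=\sigma^2|t-r|^{2H}$. For $\theta>0$, the inverse Lamperti transform~\cite{Lamperti,FBA} turns $X$ into a stationary process $Y$, the delampertized fBm. An observer of $Y$ who does not know $(H,\theta)$ can apply the direct transform with trial parameters $H'\in(0,1)$ and $\theta'>0$, and so obtains an $H'$-self-similar process $Z$:
\begin{equation}\label{eq:def}
Y_t=e^{-H\theta t}X_{e^{\theta t}},\qquad Z_t=t^{H'}Y_{\ln(t)/\theta'},\qquad Z_0=0.
\end{equation}
The process $Y$ is used in finance~\cite{GarcinLamperti}. For $H\neq1/2$, it differs from the fractional Ornstein-Uhlenbeck (fOU) process~\cite{CKM}.

The closest earlier work is that of Garcin~\cite{Garcin}. His Theorem~1 states that $Z$ has stationary increments if and only if $(H',\theta')=(H,\theta)$. His adapted absolute-moment (AAM) method accordingly looks for the pair $(H',\theta')$ for which the log-log plot of the second moments of the increments of $Z$ is affine with slope $2H'$, and his Theorem~2 states that only the true pair achieves this for all sets of scales at once. Both proofs use increments whose relative length tends to zero. They leave open whether a wrong pair can pass the test on the finitely many scales offered by a sampled series, and they do not give the consistency of an estimator.

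This difficulty is common to moment methods. Mossberg and Mossberg~\cite{MM} estimate the parameters of a delampertized fBm from its covariance function. Barboza and Viens~\cite{BV} develop the generalized method of moments for stationary Gaussian processes under the assumption that finitely many covariances determine the parameter, an assumption which they check locally for the fOU process. Haress and Hu~\cite{HH} assume that their fOU moment equations have a unique solution. Further identifiability results for fOU models are in~\cite{HR,MS}. Wu and Peng~\cite{WP} use the Lamperti transform in the opposite direction, for data which are already self-similar. We are not aware of a global identification result from finitely many scales for the delampertized fBm.

The present paper gives such a result, with the optimal number of scales. Its core is Theorem~\ref{th:cross}, according to which two correlation functions of the model meet at most three times. Theorem~\ref{th:incr} then replaces the stationarity of all the increments, in Garcin's criterion, by the equality of one absolute moment of five increments. Counting the parameters would suggest that three increments suffice. This is true when both exponents are at most $1/2$, but in general even four are not enough. Theorem~\ref{th:estim} draws the statistical consequences, by the standard arguments of the generalized method of moments~\cite{Hansen,BV}.

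Section~\ref{sec:cor} deals with the correlation function and Section~\ref{sec:mom} with absolute moments. The proofs are gathered in the appendices.

\section{Identification from correlations}\label{sec:cor}

The covariance of $Y$ is $\E[Y_tY_{t+s}]=\sigma^2\rho_H(\theta|s|)$, where~\cite{FBA}
$$\rho_H(x)=\cosh(Hx)-\frac12\left(2\sinh\frac x2\right)^{2H}.$$

\begin{thm}\label{th:cross}
The family of functions $s\mapsto\rho_H(\theta s)$, with $H\in(0,1)$ and $\theta>0$, has the following properties.
\begin{itemize}
\item[(i)] If $(H,\theta)\neq(H',\theta')$, the equation $\rho_H(\theta s)=\rho_{H'}(\theta's)$ has at most three solutions $s>0$. It has at most one if $H,H'\leq1/2$.
\item[(ii)] For any $m\geq4$ distinct lags $\delta_j>0$, the map $(H,\theta)\mapsto(\rho_H(\theta\delta_j))_{1\leq j\leq m}$ is injective, and its Jacobian matrix has rank two everywhere.
\item[(iii)] For any three lags $0<\delta_1<\delta_2<\delta_3$, there exist $H'<1/2<H$ and $\theta,\theta'>0$ such that $\rho_H(\theta\delta_j)=\rho_{H'}(\theta'\delta_j)$ for $j=1,2,3$.
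\end{itemize}
\end{thm}

Appendix~\ref{sec:proofCross} contains the proof.

By (iii), three lags cannot even determine in general on which side of $1/2$ the Hurst exponent lies. Our construction uses large values of $\theta$, but triple crossings also occur for moderate parameters. For $(H,\theta)=(0.75,2)$ and $(H',\theta')=(0.9,5.2)$, the difference $\rho_{H'}(\theta's)-\rho_H(\theta s)$ has the signs $+,-,+,-$ at $s=0.001$, $0.3$, $5$, $20$.

\section{Absolute moments at finitely many scales}\label{sec:mom}

We first translate Theorem~\ref{th:cross} into a statement on the increments of $Z$. We then build an estimator on it and describe its computation.

\subsection{Stationarity of the increments}

For $k>0$ and $0\leq r<t$, we define the normalized absolute moment
$$R_k(r,t)=\frac{\E\left[|Z_t-Z_r|^k\right]}{(t-r)^{kH'}}.$$
By self-similarity, it depends only on $r/t$. It is constant when $Z$ has stationary increments.

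\begin{thm}\label{th:incr}
Let $Z$ be given by equation~\eqref{eq:def} and let $k>0$. Consider intervals $[r_j,t_j]$, with $0\leq r_j<t_j$, whose ratios $r_j/t_j$ are pairwise distinct. Assume one of the following:
\begin{itemize}
\item[(a)] there are at least five intervals, and one of them starts at $0$;
\item[(b)] there are at least three intervals, one of them starts at $0$, and $H,H'\leq1/2$;
\item[(c)] there are at least twelve intervals.
\end{itemize}
Then the numbers $R_k(r_j,t_j)$ are all equal if and only if $(H',\theta')=(H,\theta)$. In (a), five cannot be replaced by four, even for intervals of equal length.
\end{thm}

Appendix~\ref{sec:proofIncr} contains the proof.

No knowledge of $\sigma$ is needed. The increment from the origin is simply a value of $Z$, so it is always observable. Case (c) shows that a universal finite number of increments also suffices without it. For $k=2$, the proof uses only the covariance of $X$, so that the fBm may be replaced by any nonzero square-integrable $H$-self-similar process with stationary increments.

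For example, $Z$ has stationary increments as soon as $Z_1$, $Z_2-Z_1$, \dots, $Z_5-Z_4$ have the same variance. This strengthens the characterization in~\cite[Theorem~1]{Garcin}. We also get a finite version of the log-log criterion. On a window $[0,t_b]$, the empirical moment used in~\cite{Garcin} is
$$M_{k,N,0,t_b}(Z)=\frac1N\sum_{i=1}^N\left|Z_{it_b/N}-Z_{(i-1)t_b/N}\right|^k,$$
and its expectation is $(t_b/N)^{kH'}N^{-1}\sum_{i=1}^NR_k(i-1,i)$. Hence the five points $(\ln N,\ln\E[M_{k,N,0,t_b}(Z)])$, $N=1,\dots,5$, lie on a line of slope $-kH'$ if and only if $(H',\theta')=(H,\theta)$.

\subsection{A consistent AAM method}

We observe $y_i=Y_{i\Delta}$ for $1\leq i\leq n$, with a fixed step $\Delta>0$, and we put $y_i=0$ for the other integers $i$. The transform~\eqref{eq:def} makes the observation times irregular, which is handled in~\cite{Garcin} by kernel smoothing. We avoid this step by grouping the increments of $Z$ according to their relative length.

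Fix integers $0<\ell_1<\dots<\ell_m$, and let $\delta_j=\ell_j\Delta$ and $\tau_j=1-e^{-\theta'\delta_j}$. At the date $t=e^{\theta'i\Delta}$,
$$t^{-H'}\left(Z_t-Z_{(1-\tau_j)t}\right)=Y_{i\Delta}-e^{-H'\theta'\delta_j}Y_{(i-\ell_j)\Delta}.$$
This sequence is stationary in $i$, whatever the trial parameters. We therefore define the moments at the scales $\tau_0=1$ and $\tau_1,\dots,\tau_m$ by
$$\hat M_0=\frac1n\sum_{i\in\mathbb Z}y_i^2,\qquad \hat M_j=\frac1n\sum_{i\in\mathbb Z}\left(y_i-e^{-H'\theta'\delta_j}y_{i-\ell_j}\right)^2.$$
The plot of $\ln\hat M_j$ against $\ln\tau_j$ is affine with slope $2H'$ exactly when all the residuals
\begin{equation}\label{eq:res}
e_j(H',\theta')=\frac{e^{H'\theta'\delta_j}}2\left(\frac{\hat M_j}{\hat M_0}-\tau_j^{2H'}\right)=\rho_{H'}(\theta'\delta_j)-\hat\rho_j
\end{equation}
vanish. Here $\hat\rho_j=\sum_iy_iy_{i-\ell_j}/\sum_iy_i^2$, and the second equality follows by expanding the square. With these weights, the AAM method thus belongs to the family of covariance-based estimators~\cite{MM,BV}.

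Let $\mathbf e=(e_j)_{1\leq j\leq m}$ and let $J$ be the Jacobian matrix of Theorem~\ref{th:cross}(ii) at the true parameter. With $\varrho(l)=\rho_H(\theta|l|\Delta)$, Bartlett's matrix $W$ is defined by~\cite[Section~7.2]{BD}
\begin{equation}\label{eq:bartlett}
W_{ij}=\sum_{l\geq1}w_i(l)w_j(l),\qquad w_j(l)=\varrho(l+\ell_j)+\varrho(l-\ell_j)-2\varrho(\ell_j)\varrho(l).
\end{equation}

\begin{thm}\label{th:estim}
Let $m\geq4$ and let $\mathcal K\subset(0,1)\times(0,\infty)$ be a compact set with $(H,\theta)$ in its interior. Let $\Omega_n$ be symmetric matrices converging almost surely to a deterministic positive definite matrix $\Omega$. Let $(\hat H_n,\hat\theta_n)$ be a measurable minimizer of $\mathbf e^\top\Omega_n\mathbf e$ on $\mathcal K$. Then, as $n\to\infty$:
\begin{itemize}
\item $(\hat H_n,\hat\theta_n)\to(H,\theta)$ almost surely;
\item $\sqrt n(\hat H_n-H,\hat\theta_n-\theta)^\top$ converges in law to $\mathcal N(0,\Gamma W\Gamma^\top)$, where $\Gamma=(J^\top\Omega J)^{-1}J^\top\Omega$;
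\item $W$ is invertible and, if $\Omega=W^{-1}$, then $n\min_{\mathcal K}\mathbf e^\top\Omega_n\mathbf e$ converges in law to a $\chi^2$ variable with $m-2$ degrees of freedom.
\end{itemize}
\end{thm}

Appendix~\ref{sec:proofEstim} contains the proof. If $m\leq3$, then, whatever the lags, Theorem~\ref{th:cross}(iii) provides parameters for which the limit of the objective function has a second zero.

\subsection{Algorithm}

Theorem~\ref{th:estim} applies to the usual two-step procedure~\cite{Hansen}:
\begin{enumerate}
\item compute $\hat\rho_1,\dots,\hat\rho_m$ for some $m\geq4$ lags;
\item minimize $\mathbf e^\top\mathbf e$ on $\mathcal K$, using equation~\eqref{eq:res};
\item evaluate $W$ at this first estimate, and let $\Omega_n$ be its inverse;
\item minimize $\mathbf e^\top\Omega_n\mathbf e$ on $\mathcal K$, and reject the model if $n$ times the minimum exceeds the chosen quantile of the $\chi^2_{m-2}$ law.
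\end{enumerate}
Only the first step reads the data, in $O(mn)$ operations. The last one turns the visual inspection of the log-log plot into a test of known asymptotic level.

\section{Conclusion}

Five increments of a trial Lamperti transform, one of them starting at the origin, decide whether its parameters are the true ones, and this number is optimal. Equivalently, any four correlations identify a delampertized fBm up to its variance, and no three do. The resulting version of the AAM method is consistent and asymptotically normal without any identifiability assumption. We make no such claim for the kernel-smoothed objective function of~\cite{Garcin}. We also do not claim that twelve is the optimal number of increments when none of them starts at the origin.

\appendix

\section{Proof of Theorem~\ref{th:cross}}\label{sec:proofCross}

We count the sign changes of the difference of the two correlation functions. When one exponent is below $1/2$, a Laplace representation or a factorization is enough. When both exceed $1/2$, we apply a differential operator of order four and study the result in the complex plane.

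\subsection{Tools and notation}

For a real function $\phi$ on $(0,\infty)$, let $\sch(\phi)$ be the supremum of the integers $n\geq0$ for which there are $s_0<\dots<s_n$ with $\phi(s_{i-1})\phi(s_i)<0$ for all $1\leq i\leq n$. The mean value theorem gives $\sch(\phi)\leq\sch(\phi')+1$.

We use two classical forms of the rule of signs of Descartes and Laguerre, see~\cite[Part~V, Chapter~1]{PS} and~\cite{Karlin}. First, a nonzero linear combination of $n$ real exponentials has at most $n-1$ real zeros. Second, a Laplace transform $s\mapsto\int_0^\infty e^{-rs}\phi(r)dr$, absolutely convergent for all $s>0$, has at most $\sch(\phi)$ sign changes. Since $2(t+z)^{-3}=\int_0^\infty r^2e^{-rt}e^{-rz}dr$, two applications of this rule give, for absolutely convergent integrals,
\begin{equation}\label{eq:vd}
\sch\left(z\mapsto\int_0^\infty\frac{\phi(t)}{(t+z)^3}dt\right)\leq\sch(\phi).
\end{equation}

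\begin{lem}\label{lem:level}
If a nonconstant real-analytic function $\phi$ on $(0,\infty)$ takes the value $c$ at $n$ points, then $\sch(\phi-c')\geq n$ for some $c'$ arbitrarily close to $c$.
\end{lem}

\begin{proof}
The $n$ points have $2n$ disjoint one-sided punctured neighbourhoods, on each of which $\phi-c$ has a constant nonzero sign. At least $n$ of them carry the same sign. If $c'-c$ is small and has this sign, $\phi-c'$ changes sign in each of them.
\end{proof}

\begin{lem}\label{lem:max}
Let $\gamma>0$. If a $C^2$ function $\phi$ has no zero on an open interval and tends to $0$ at both ends, then $(\gamma^2\phi-\phi'')\phi>0$ at some point of the interval.
\end{lem}

\begin{proof}
Take a point where $|\phi|$ is maximal.
\end{proof}

Throughout Appendices~\ref{sec:proofCross} and~\ref{sec:proofIncr}, we write
$$\begin{array}{llllll}
p=2H,&a=2-p,&\mu=\theta/2,&u=p\mu,&\bar u=a\mu,&S=2\sinh\mu s,\\
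q=2H',&b=2-q,&\nu=\theta'/2,&v=q\nu,&\bar v=b\nu,&T=2\sinh\nu s,
\end{array}$$
and
$$f=2\rho_H(\theta s)=2\cosh us-S^p,\qquad g=2\rho_{H'}(\theta's)=2\cosh vs-T^q,\qquad D=g-f.$$
With $t=e^{-2\mu s}$, we have $-f'=ue^{us}[(1+t)(1-t)^{p-1}-1+t^p]$. The bracket exceeds $t^p-t^2>0$, so $\rho_H'<0$ on $(0,\infty)$.

Let $c_j(p)=\prod_{i=1}^j(1-p/i)$, so that $c_0(p)=1$ and $c_j(p)\to0$. The binomial series gives
\begin{equation}\label{eq:series}
f=e^{-us}+e^{us}\left(1-(1-e^{-2\mu s})^p\right)=e^{-us}+\sum_{j\geq1}\left(c_{j-1}(p)-c_j(p)\right)e^{-(2j-p)\mu s}.
\end{equation}
In particular, $f$ and its derivatives decay exponentially. For $r>0$, set
$$F(r)=\mathbf 1_{r<u}+c_j(p)\quad\text{when }(2j-p)\mu\leq r<(2j+2-p)\mu,\quad j\geq0.$$
This is the sum of the coefficients in~\eqref{eq:series} whose decay rate exceeds $r$. Hence $2-f(s)=s\int_0^\infty e^{-rs}F(r)dr$. Defining $G$ in the same way from $(q,\nu)$, we get
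\begin{equation}\label{eq:FG}
\sch(D)\leq\sch(F-G).
\end{equation}

Finally, let $L=(u^2-\partial_s^2)(v^2-\partial_s^2)$, which annihilates $\cosh us$ and $\cosh vs$. From $(S^c)''=c^2\mu^2S^c+4\mu^2c(c-1)S^{c-2}$, we obtain
\begin{equation}\label{eq:L}
LS^p=\alpha P,\qquad LT^q=\beta Q,\qquad LD=\alpha P-\beta Q,
\end{equation}
where
\begin{align*}
\alpha&=4\mu^2p(p-1)=p(u^2-\bar u^2),&P&=S^{-a-2}\left[4\mu^2a(a+1)-(v^2-\bar u^2)S^2\right],\\
\beta&=4\nu^2q(q-1)=q(v^2-\bar v^2),&Q&=T^{-b-2}\left[4\nu^2b(b+1)-(u^2-\bar v^2)T^2\right].
\end{align*}

\subsection{Statement (i): reduction and first cases}

If $H=H'$, there is no solution, because $\rho_H$ is strictly decreasing. By symmetry, we assume $p<q$. The function $\phi(s)=\rho_{H'}^{-1}(\rho_H(\theta s))/s$ is analytic, and it is not constant since $1-\rho_H(x)\sim x^{2H}/2$ at $0$. Moreover $D$ has the sign of $\phi-\theta'$. By Lemma~\ref{lem:level}, it is thus enough to prove, for all values of the parameters, that $\sch(D)\leq3$, and that $\sch(D)\leq1$ if $q\leq1$.

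Finitely many strict inequalities survive a small change of the parameters. We may therefore assume $p\neq1$, $q\neq1$, $\mu\neq\nu$ and $\bar u\neq\bar v$, a value $q=1$ being moved downwards. We treat four cases here, and the fifth in Section~\ref{sec:hard}.

\begin{itemize}
\item \emph{Case $p<1<q$.} The function $F$ is positive, nonincreasing and at most $2$. The function $G$ equals $2$ on $(0,\bar v)$, equals $b$ on $[\bar v,v)$, and is negative on $[v,\infty)$. On these three intervals, $F-G$ is respectively nonpositive, nonincreasing and positive. So $\sch(D)\leq3$ by~\eqref{eq:FG}.

\item \emph{Case $p<q<1$ and $\nu<\mu$.} The expression $f=2\cosh us-e^{us}(1-e^{-2us/p})^p$ is increasing in $p$ for fixed $u$, and it is decreasing in $u$ for fixed $p$ because $\rho_H'<0$. So $D>0$ if $u\geq v$, and we assume $u<v$ in this case and in the next one. On $(0,v)$, we have $F\leq2=G$. For $r\geq v$, we have $F(r)=c_j(p)$ and $G(r)=c_l(q)$ with $j\leq l$, because $(2i-p)\mu>(2i-q)\nu$ for all $i\geq1$. Since $c_j(p)\geq c_j(q)\geq c_l(q)$, we get $F\geq G$ there. So $\sch(D)\leq1$.

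\item \emph{Case $p<q<1$ and $\mu<\nu$.} Let $U=(1-e^{-2\mu s})^p$, $V=(1-e^{-2\nu s})^q$ and $A=\frac{V(1-U)}{U(1-V)}$. The first expression in~\eqref{eq:series} yields
\begin{equation}\label{eq:factor}
\frac{e^{-us}D}{s(1-V)}=\frac Us(1-A)-\frac{e^{(v-u)s}-1}s\left(\frac{e^{-(u+v)s}}{1-V}-1\right).
\end{equation}
By convexity of $t\mapsto1-(1-t)^q$, the function $x\mapsto e^{-x}/(1-(1-e^{-x})^q)$ increases from the value $1$. As $u+v<2\nu$, the subtracted product in~\eqref{eq:factor} is positive and increasing. Next, $s(\ln A)'=\psi_q(2\nu s)-\psi_p(2\mu s)$, where
$$\psi_p(x)=\frac x{1-e^{-x}}\cdot\frac{pe^{-x}}{1-(1-e^{-x})^p}.$$
Both factors increase with $x$, and the second increases with $p$. So $A$ is increasing. Finally, $U/s$ is decreasing, because $U$ is concave and $U(0)=0$. The first product in~\eqref{eq:factor} thus decreases as long as it is positive, and then stays nonpositive. So $\sch(D)\leq1$.

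\item \emph{Case $1<p<q$ and $\nu<\mu$.} For fixed $\mu$ and $p\geq1$, we have $\partial_pf=2\mu s\sinh us-S^p\ln S>0$, because $\ln S<\mu s$ and $S^p\leq2\sinh us$. As $f$ decreases with $\mu$, we get $D>0$.
\end{itemize}

\subsection{Statement (i): the case $1<p<q$ and $\mu<\nu$}\label{sec:hard}

Here $0<b<a<1$, $\alpha>0$ and $\beta>0$.

\paragraph{Step 1: reduction to $LD$.}
Suppose that $D$ alternates in sign at $n+1$ points. Since $D>0$ near $0$, we may assume that the first sign is positive. As $D$ tends to $0$ at $0$ and at infinity, Lemma~\ref{lem:max} applies to the components of $\{D\neq0\}$ which contain these points. So $E=u^2D-D''$ alternates in sign at $n+1$ points, the first sign being positive. Now $E\to0$ at infinity, and $E\to-\infty$ at $0$, where $D''\sim p(p-1)(2\mu)^ps^{p-2}$. The corresponding components of $\{E\neq0\}$ thus stay away from $0$, and Lemma~\ref{lem:max} applies to all of them. Hence $\sch(D)\leq\sch(LD)$.

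Write $P=a(a+1)S^{-a}(\xi-\xi_0)$, where
$$\xi=\frac{4\mu^2}{S^2},\qquad \xi_0=\frac{v^2-\bar u^2}{a(a+1)}>\frac{\nu^2-\mu^2}2>0.$$
In the variable $z=T^2$, set $\Psi(z)=T^{b+2}P$ and $C=\beta(u^2-\bar v^2)$. By~\eqref{eq:L},
$$\Phi(z):=T^{b+2}LD=\alpha\Psi(z)+Cz-4\nu^2\beta b(b+1).$$
It remains to prove that $\sch(\Phi)\leq3$.

\paragraph{Step 2: the case $\bar v\geq u$.}
Then $C\leq0$, so $\Phi<0$ outside the initial interval on which $\xi>\xi_0$. Let $w_\mu=\mu\coth\mu s$ and $w_\nu=\nu\coth\nu s$. On that interval,
$$-\frac{d}{ds}\ln\Psi=(a+2)w_\mu+\frac{2w_\mu\xi_0}{\xi-\xi_0}-(b+2)w_\nu.$$
Since $w_\mu\geq1/s$ and $\xi\leq1/s^2$, the middle term exceeds $2\xi_0s>(\nu^2-\mu^2)s$. The expansion $x\coth x=1+\sum_{j\geq1}2x^2/(x^2+\pi^2j^2)$ shows that $x\coth x-x^2/3$ is decreasing, so that $w_\nu-w_\mu\leq(\nu^2-\mu^2)s/3$. As $b<a<1$, the displayed quantity is positive. So $\Phi$ decreases on the interval, and $\sch(\Phi)\leq1$.

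From now on, we assume $\bar v<u$.

\paragraph{Step 3: an integral representation.}
Let $h=\pi/(2\nu)$. The map $s\mapsto z=2\cosh2\nu s-2$ sends the half-strip $\{\operatorname{Re}s>0,\ 0<\Imag s<h\}$ conformally onto the upper half-plane. It sends the segment $(0,ih]$ onto $[-4,0)$, and the point $s=x+ih$ of the upper ray to $-4\cosh^2\nu x$. On the closed half-strip without $0$, the functions $S$ and $T$ do not vanish, and their arguments lie in $[0,\pi/2]$. So $\Psi$ extends to it with principal powers, and then by reflection to a holomorphic function of $z\in\mathbb C\setminus(-\infty,0]$.

We have $\Psi=O(|z|^{-(a-b)/2})$ at $0$ and $\Psi=O(|z|^{1+(\bar v-\bar u)/(2\nu)})$ at infinity. The last exponent is less than $2$, and less than $1$ if $\bar v<\bar u$. Let $\chi(t)=\Imag\Psi(-t+i0)$ for $t>0$. Cauchy's formula on a keyhole contour gives, for $z>0$, the absolutely convergent representations
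\begin{align}
\Psi''(z)&=-\frac2\pi\int_0^\infty\frac{\chi(t)}{(t+z)^3}dt,\label{eq:psi2}\\
\Psi'(z)&=\frac1\pi\int_0^\infty\frac{\chi(t)}{(t+z)^2}dt\qquad\text{if }\bar v<\bar u.\label{eq:psi1}
\end{align}
On the segment and on the ray, $T^2=-t$ and $\arg T=\pi/2$. There,
\begin{equation}\label{eq:boundary}
\Psi=a(a+1)\,t\,S^{-a}T^b(\xi_0-\xi)=|\Psi|e^{i\Theta},\qquad\Theta=\frac{b\pi}2-a\arg S+\arg(\xi_0-\xi).
\end{equation}
On the ray, $\cot\arg S=\tanh(\mu x)\cot(\mu h)$, and on the segment $\arg S=\pi/2$. So $\mu h\leq\arg S\leq\pi/2$, and $0\leq\arg(\xi_0-\xi)\leq\arg(-\xi)=\pi-2\arg S$. Since $b\pi/2=\bar vh$ and $\bar v<u<2\mu$,
$$-\frac\pi2<\Theta\leq\pi+\bar vh-(a+2)\mu h<\pi.$$
Therefore $\chi$ has the sign of $\Theta$. On the segment, $\Theta=-(a-b)\pi/2<0$. Along the ray, $\Theta$ starts from this value and tends to $(\bar v-\bar u)h$.

\paragraph{Step 4: the variations of $\Theta$ along the ray.}
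Let $\kappa=\nu/\mu>1$. We claim that $x\mapsto\Theta$ is first increasing and then decreasing, one of the two phases being possibly absent, and that it is increasing if $\kappa>2$.

Set $\omega=2\mu h=\pi/\kappa$, $\varepsilon=2\mu^2/\xi_0$ and $y=\cosh2\mu x-\cos\omega$, which is positive and increases with $x$. The function $P$ is a real multiple of $S^{-a-2}(\cosh2\mu s-1-\varepsilon)$, and $\arg T$ is constant. So
\begin{align*}
\frac{d\Theta}{dx}&=\Imag\left[-(a+2)\mu\coth\mu s+\frac{2\mu\sinh2\mu s}{\cosh2\mu s-1-\varepsilon}\right]\\
&=\mu\sin\omega\left[\frac{a+2}y-\frac{2(1+\varepsilon)y+2\varepsilon\cos\omega}{y^2-2\varepsilon y\cos\omega+2\varepsilon\sin^2\omega+\varepsilon^2}\right].
\end{align*}
The last denominator is $|\cosh2\mu s-1-\varepsilon|^2$. Thus $d\Theta/dx$ has the sign of
\begin{equation}\label{eq:quad}
(a-2\varepsilon)y^2-2\varepsilon(a+3)y\cos\omega+(a+2)\varepsilon(2\sin^2\omega+\varepsilon).
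\end{equation}

If $\kappa\leq2$, then $\cos\omega\leq0$. The linear coefficient in~\eqref{eq:quad} is nonnegative and the constant one is positive. On $y>0$, the polynomial is then either positive, or positive and then negative, as claimed.

If $\kappa>2$, we use $v=2\nu-\bar v>2\nu-u=(2\kappa-2+a)\mu$, which gives
$$\frac a\varepsilon=\frac{v^2-\bar u^2}{2\mu^2(a+1)}>\frac{2(\kappa-1)(\kappa-1+a)}{a+1}\geq\kappa(\kappa-1).$$
Moreover $\sin\omega\geq2/\kappa$, and $(a+3)^2/(2a+4)\leq8/3$. Therefore
$$\frac a\varepsilon-2>(\kappa-2)(\kappa+1)\geq\frac83\left(\frac{\kappa^2}4-1\right)\geq\frac{(a+3)^2}{2(a+2)}\cot^2\omega.$$
So the polynomial~\eqref{eq:quad} has a positive leading coefficient and a negative discriminant. This proves the claim.

\paragraph{Step 5: the case $\bar u<\bar v<u$.}
The limit of $\Theta$ is positive. By Step~4, $\chi$ is negative and then positive. Equations~\eqref{eq:vd} and~\eqref{eq:psi2} give $\sch(\Phi'')\leq1$, hence $\sch(\Phi)\leq3$.

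\paragraph{Step 6: the case $\bar v<\bar u$.}
Let $d=\bar u-\bar v$. The limit of $\Theta$ is $-dh<0$. If $\chi\leq0$ everywhere, $\Phi$ is convex by~\eqref{eq:psi2}, and $\sch(\Phi)\leq2$. Otherwise, Step~4 shows that $\kappa\leq2$, that $\{\chi>0\}$ is a bounded interval $(t_1,t_2)$ with $t_1>4$, and that $-dh\leq\Theta\leq0$ for $t\geq t_2$. We show that the constant $C$ absorbs this last negative part:
\begin{equation}\label{eq:mass}
\frac1\pi\int_{t_2}^\infty\frac{|\chi(t)|}{t^2}dt<\frac C\alpha.
\end{equation}

On the ray, $|S|=e^{\mu x}|1-e^{-2\mu x-i\omega}|\geq e^{\mu x}$, because $\cos\omega\leq0$. In particular $|\xi|\leq4\mu^2e^{-2\mu x}$. We also have
$$|T|^b\tanh\nu x=e^{\bar vx}(1+e^{-2\nu x})^{b-1}(1-e^{-2\nu x})\leq e^{\bar vx}.$$
Since $|\chi|\leq d\,h\,|\Psi|$ beyond $t_2$, and since $\ln t$ has the derivative $2\nu\tanh\nu x$ with respect to $x$, equation~\eqref{eq:boundary} bounds the left side of~\eqref{eq:mass} by
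$$a(a+1)\,d\int_0^\infty e^{-xd}\left(\xi_0+4\mu^2e^{-2\mu x}\right)dx\leq v^2-\bar u^2+2\mu d\,a(a+1).$$
For the right side, $v^2-\bar v^2=4\nu^2(1-b)>4\mu^2(1-a)=u^2-\bar u^2$, so that
$$\frac C\alpha=\frac qp(v^2-\bar v^2)\left(1+\frac{\bar u^2-\bar v^2}{u^2-\bar u^2}\right)\geq v^2-\bar u^2+2(\bar u^2-\bar v^2)+\frac{a-b}p(v^2-\bar v^2).$$
Here $2(\bar u^2-\bar v^2)\geq2\mu d(a+b)$. The last term is at least $2\mu^2(a-b)(1-b)\geq2\mu d(1-b)$, because $d<(a-b)\mu$. So $C/\alpha\geq v^2-\bar u^2+2\mu d(a+1)$, and~\eqref{eq:mass} follows from $a<1$.

Now let $B(t)=C+\frac\alpha\pi\int_t^\infty\chi(r)r^{-2}dr$. This function is nondecreasing on $(0,t_1]$, and it is positive on $[t_1,\infty)$ by~\eqref{eq:mass}. So $\sch(B)\leq1$. From~\eqref{eq:psi1}, the identity $\int_0^r2tz(t+z)^{-3}dt=r^2/(r+z)^2$ and Fubini's theorem,
$$\Phi'(z)=C+\frac\alpha\pi\int_0^\infty\frac{\chi(r)}{(r+z)^2}dr=2z\int_0^\infty\frac{tB(t)}{(t+z)^3}dt.$$
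By~\eqref{eq:vd}, $\sch(\Phi')\leq1$, hence $\sch(\Phi)\leq2$. This completes the proof of (i). \qed

\subsection{Statement (ii)}

Injectivity follows from (i). The derivative with respect to $\theta$ has no zero entry. If the rank were one, the analytic function $\phi(x)=\partial_H\rho_H(x)/(x\rho_H'(x))$ would thus take the same value at the points $\theta\delta_j$. It is not constant, as $\phi(x)\sim\ln(x)/H$ at $0$. By Lemma~\ref{lem:level}, $\partial_H\rho_H(x)-cx\rho_H'(x)$ would have four sign changes for some $c$. This function is the derivative at $\varepsilon=0$ of $\rho_{H+\varepsilon}((1-c\varepsilon)x)-\rho_H(x)$. The latter would then have four sign changes for small $\varepsilon>0$, which contradicts (i). \qed

\subsection{Statement (iii)}

For $(x,y,d)\in\mathbb R^2\times(0,\infty)$ and large $\mu$, we choose
$$p=1+\frac d\mu,\qquad\nu=\mu+\frac y\mu,\qquad q=1-\frac{d+x/\mu}\nu.$$
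All the following expansions hold for fixed $s>0$ as $\mu\to\infty$, locally uniformly in $(x,y,d)$. By~\eqref{eq:series}, $f(s)=e^{-\mu s}[e^{-sd}+(1+d/\mu)e^{sd}+O(e^{-2\mu s})]$. The same formula holds for $g$, with $\nu$ in place of $\mu$ and $-(d+x/\mu)$ in place of $d$. Hence
\begin{align*}
\ln f(s)&=-\mu s+\ln(2\cosh sd)+\frac1\mu\,\frac{d\,e^{sd}}{2\cosh sd}+O(\mu^{-2}),\\
\ln g(s)&=-\mu s+\ln(2\cosh sd)+\frac1\mu\left(-ys+xs\tanh sd-\frac{d\,e^{-sd}}{2\cosh sd}\right)+O(\mu^{-2}).
\end{align*}
So the continuous functions $\Lambda_j^\mu=(\mu/\delta_j)\ln(f(\delta_j)/g(\delta_j))$ converge locally uniformly to
$$\Lambda_j=y-x\tanh(\delta_jd)+\frac d{\delta_j},\qquad j=1,2,3.$$
For fixed $d$, the map $(x,y)\mapsto(\Lambda_1,\Lambda_2)$ is an affine bijection, so we can use $(\Lambda_1,\Lambda_2,d)$ as continuous coordinates. When $\Lambda_1=\Lambda_2=0$,
$$\frac{\Lambda_3}d=\left(\frac1{\delta_1}-\frac1{\delta_2}\right)\frac{\tanh\delta_3d-\tanh\delta_2d}{\tanh\delta_2d-\tanh\delta_1d}-\left(\frac1{\delta_2}-\frac1{\delta_3}\right).$$
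This tends to $\frac{\delta_3-\delta_2}{\delta_2}(\frac1{\delta_1}-\frac1{\delta_3})>0$ as $d\to0$, and to $\frac1{\delta_3}-\frac1{\delta_2}<0$ as $d\to\infty$.

We can thus find a box $\{|\Lambda_1|\leq\varepsilon,\ |\Lambda_2|\leq\varepsilon,\ d_0\leq d\leq d_1\}$, with $d_0>0$, such that each $\Lambda_j$ has strictly opposite signs on the $j$-th pair of opposite faces. The same holds for $\Lambda_j^\mu$ when $\mu$ is large. By the Poincar\'e--Miranda theorem, three continuous functions with this property have a common zero in the box. At this point $f(\delta_j)=g(\delta_j)$ for $j=1,2,3$, and $0<q<1<p<2$ if $\mu$ is large enough. \qed

\section{Proof of Theorem~\ref{th:incr}}\label{sec:proofIncr}

\begin{proof}
If $(H',\theta')=(H,\theta)$, then $Z=X$ and $R_k$ is constant. We now assume $(H',\theta')\neq(H,\theta)$, with no order imposed on $p$ and $q$.
\begin{itemize}
\item For $0<r<t$, let $s=\ln(t/r)/\theta'$, so that $T=(t-r)/\sqrt{tr}$. We have
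$$\E[(Z_t-Z_r)^2]=\sigma^2\left(t^q+r^q-(tr)^{q/2}f(s)\right),\qquad(t-r)^q=t^q+r^q-(tr)^{q/2}g(s).$$
As the increments are centred and Gaussian,
\begin{equation}\label{eq:Rk}
R_k(r,t)=\E[|X_1|^k]\,\mathcal R(s)^{k/2},\qquad\text{where }\mathcal R=1+D/T^q,
\end{equation}
while $R_k(0,t)=\E[|X_1|^k]$. Distinct ratios $r/t$ give distinct values of $s$.

\item Equality of the moments would give four zeros of $D$ in case (a), and two in case (b). Theorem~\ref{th:cross}(i) excludes both.

\item For the optimality of (a), take the parameters of Theorem~\ref{th:cross}(iii) and $r_j=1/(e^{\theta'\delta_j}-1)$. By~\eqref{eq:Rk}, the increments of $Z$ over $[0,1]$ and over the three intervals $[r_j,r_j+1]$ have the same law.

\item In case (c), we may assume by (a) that no interval starts at $0$. Suppose that $\mathcal R$ takes one value twelve times. It is not constant, since it tends to $1$ at infinity and $D\not\equiv0$. By Lemma~\ref{lem:level}, there is $\lambda$ such that $D_\lambda=T^q(\mathcal R-\lambda)=D+(1-\lambda)T^q$ alternates in sign at thirteen points. After a small change of the parameters, we may assume $p\neq1$ and $p\neq q$.

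Since $D_\lambda\to0$ at $0$, Lemma~\ref{lem:max} applies to the components of $\{D_\lambda\neq0\}$ containing the first twelve points. So $v^2D_\lambda-D_\lambda''$ alternates in sign at twelve points. This function tends to $0$ at infinity, because $(v^2-\partial_s^2)T^q=-\beta T^{-b}$. Lemma~\ref{lem:max} now applies to the components containing the last eleven of these points. Hence $LD_\lambda=\alpha P-\lambda\beta Q$ has ten positive zeros $s_1<\dots<s_{10}$.

Let $\mathcal W=P'Q-PQ'$. By Rolle's theorem for $P/Q$, each interval $[s_i,s_{i+1}]$ on which $Q$ does not vanish contains a zero of $\mathcal W$ in its interior. The function $Q$ has at most one positive zero. If $Q$ vanishes at no $s_i$, there are at least eight such intervals. If $Q(s_i)=0$, there are at least seven, and in addition $P(s_i)=0$, so that $\mathcal W(s_i)=0$. In both cases $\mathcal W$ has eight positive zeros.

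However, $S^{a+3}P$ is a linear combination of $\sinh\mu s$ and $\sinh3\mu s$, and $S^{a+3}P'$ is one of $\cosh\mu s$ and $\cosh3\mu s$. The same holds for $Q$, with $(T,b,\nu)$. So $S^{a+3}T^{b+3}\mathcal W$ extends to an odd linear combination of at most sixteen exponentials. It is not identically zero, because $P/Q$ behaves like a positive multiple of $s^{b-a}$ at $0$. It thus has at most fifteen real zeros, and at most seven positive ones, which is a contradiction. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:estim}}\label{sec:proofEstim}

\begin{proof}
Write $\vartheta=(H,\theta)^\top$, $\hat\vartheta_n=(\hat H_n,\hat\theta_n)^\top$, $\boldsymbol\rho(\vartheta)=(\rho_H(\theta\delta_j))_j$ and $\hat{\boldsymbol\rho}=(\hat\rho_j)_j$.
\begin{itemize}
\item By~\eqref{eq:series}, the stationary Gaussian sequence $(Y_{i\Delta})$ has exponentially decaying covariances. It is therefore ergodic, and $\hat{\boldsymbol\rho}\to\boldsymbol\rho(\vartheta)$ almost surely. By~\eqref{eq:res}, the objective function converges almost surely, uniformly on $\mathcal K$, to the continuous function
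$$\vartheta'\mapsto(\boldsymbol\rho(\vartheta')-\boldsymbol\rho(\vartheta))^\top\Omega(\boldsymbol\rho(\vartheta')-\boldsymbol\rho(\vartheta)).$$
By Theorem~\ref{th:cross}(ii), its only zero is $\vartheta$. As $\mathcal K$ is compact, $\hat\vartheta_n\to\vartheta$ almost surely.

\item For a stationary Gaussian sequence of vectors with absolutely summable covariances, the centred partial sums of a square-integrable function, divided by $\sqrt n$, are asymptotically normal, with variance equal to the sum of the autocovariances~\cite[Theorem~4]{Arcones}. We apply this to the linear combinations of $Y_{i\Delta}^2$ and $Y_{i\Delta}Y_{(i-\ell_j)\Delta}$. The delta method gives Bartlett's formula: $\zeta_n=\sqrt n(\hat{\boldsymbol\rho}-\boldsymbol\rho(\vartheta))$ converges in law to $\mathcal N(0,W)$.

\item Almost surely, $\hat\vartheta_n$ is interior to $\mathcal K$ for large $n$. Then $J_n^\top\Omega_n\mathbf e(\hat\vartheta_n)=0$, where $J_n$ is the Jacobian matrix at $\hat\vartheta_n$. Moreover $\sqrt n\,\mathbf e(\hat\vartheta_n)=\bar J_n\sqrt n(\hat\vartheta_n-\vartheta)-\zeta_n$, where $\bar J_n$ is the average of the Jacobian matrix on the segment from $\vartheta$ to $\hat\vartheta_n$. Both matrices tend to $J$, which has rank two by Theorem~\ref{th:cross}(ii). So $\sqrt n(\hat\vartheta_n-\vartheta)=\Gamma\zeta_n+o_P(1)$, which is the second statement.

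\item The sequence $w_j$ in~\eqref{eq:bartlett} is even and vanishes at $l=0$. Its Fourier series is $2(\cos\ell_j\lambda-\varrho(\ell_j))$ times that of $\varrho$, which is continuous and not identically zero. If $c^\top Wc=0$, then $\sum_jc_jw_j\equiv0$. So $\sum_jc_j(\cos\ell_j\lambda-\varrho(\ell_j))$ vanishes on an interval, and $c=0$. Thus $W$ is invertible. If $\Omega=W^{-1}$, then
$$\sqrt n\,W^{-1/2}\mathbf e(\hat\vartheta_n)=-\Pi W^{-1/2}\zeta_n+o_P(1),$$
where $\Pi$ is the orthogonal projection on the orthogonal complement of the range of $W^{-1/2}J$. This projection has rank $m-2$, which gives the last statement. \qedhere
\end{itemize}
\end{proof}

\end{document}
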